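# A convergence theorem and its converse for split equality equilibrium problems beyond demi-contractive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which mappings the resolvent–Mann iteration for split equality equilibrium problems converges stably. The parameters are constant, the mappings $P$ and $Q$ are arbitrary with $I-P$ and $I-Q$ demi-closed at zero, and the equilibrium subproblems are solved with a relative error $\delta\ge 0$. To every family of such data we attach a number $\delta^*$, defined by an inequality with multipliers of O'Shea–Zames–Falb type. If $\delta<\delta^*$, the iteration converges weakly on every finite Cartesian product of the data, for all monotone equilibrium problems with a common solution. If $\delta>\delta^*$, it has a nonconstant periodic orbit on some such product, already for two matrix games. This characterizes the product-closed classes for which a convergence theorem with some positive error tolerance holds. The criterion reaches beyond the quasi-nonexpansive relaxations of demi-contractive mappings, and no largest such class exists. Applications concern convex minimization and linear mappings.

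**MSC:** 47H09; 47J25; 90C33; 93D10

**Keywords:** split equality equilibrium problem; demi-contractive mapping; converse theorem; multiplier; relative error

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space. The equilibrium problem of Blum and Oettli [1] for $F:C\times C\to\mathbb R$ asks for $x^*\in C$ with
$$F(x^*,y)\ge 0,\qquad \forall y\in C. \tag{1.1}$$
Its solution set is written $\mathrm{EP}(F)$. Generalized mixed problems are the case
$$F(x,y)=\Theta(\lambda x+(1-\lambda)c,y)+\langle Vx,y-x\rangle+\phi(y)-\phi(x),$$
with $\lambda$ and $c$ fixed, $V$ monotone and continuous, and $\phi$ real-valued, convex and lower semicontinuous.

Split problems go back to Censor and Elfving [2]. Given bounded linear mappings $A:H_1\to H_3$, $B:H_2\to H_3$ and self-mappings $P$ of $H_1$ and $Q$ of $H_2$, we seek
$$x^*\in \mathrm{Fix}(P)\cap \mathrm{EP}(F_1),\quad y^*\in \mathrm{Fix}(Q)\cap \mathrm{EP}(F_2),\quad Ax^*=By^*. \tag{1.2}$$

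In 2013, Moudafi and Al-Shemas [3] treated firmly quasi-nonexpansive $P,Q$ without equilibrium constraints. In 2015, Ma *et al.* [4] added mixed equilibrium problems, for nonexpansive $P,Q$. Rahaman *et al.* [5] then passed to $k$-demi-contractive mappings. With constant parameters and $P_\alpha=(1-\alpha)I+\alpha P$, their scheme reads
$$\begin{cases} rF_1(u_n,u)+\langle u-u_n,u_n-x_n\rangle\ge 0, & \forall u\in C_1;\\ rF_2(v_n,v)+\langle v-v_n,v_n-y_n\rangle\ge 0, & \forall v\in C_2;\\ x_{n+1}=P_\alpha\big(u_n-\gamma A^*(Au_n-Bv_n)\big);\\ y_{n+1}=Q_\alpha\big(v_n+\gamma B^*(Au_n-Bv_n)\big). \end{cases}\tag{1.3}$$
The statement in [5] takes $\alpha\in(k,1)$, whereas its proof needs $\alpha<1-k$. Indeed, $P=-\frac{1+k}{1-k}I$ is $k$-demi-contractive and $P_\alpha$ is expansive for $\alpha>1-k$.

More recently, Cegielski [6] analysed compositions of demi-contractive mappings, and Åkerman *et al.* [7] characterized the averaged splitting methods for a fixed class of operators. Here the method is fixed and we ask how far the class of mappings can be enlarged.

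Two conventions make the question precise. First, we allow finite Cartesian products of the data, since the classes in [3–5] are closed under products. Second, we let the two subproblems be solved with an error of at most $\delta$ times the sum of the squared step lengths, in the spirit of Solodov and Svaiter [8]. The case $\delta=0$ is (1.3).

In this paper we obtain the following results, all for constant parameters.

1. There is a threshold $\delta^*$, given by an inequality that does not involve $F_1$ or $F_2$. Every orbit of a consistent problem converges weakly if $\delta<\delta^*$. Some product has a nonconstant periodic orbit if $\delta>\delta^*$ (Theorem 3.1). The case $\delta=\delta^*$ is not decided.
2. Every error-tolerant convergence theorem for (1.3) on a product-closed class is therefore a special case of Theorem 3.1, for one multiplier (Corollary 3.1).
3. The criterion covers mappings for which the distance to a solution increases, and for which firm quasi-nonexpansiveness of the resolvents does not suffice (Proposition 4.1).
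4. There is no largest admissible product-closed class (Proposition 4.2).

The multipliers come from absolute stability theory [9, 10] and were brought into the analysis of algorithms by Lessard *et al.* [11]. The closest earlier result is due to Kharitenko and Scherer [12]. For a finite-dimensional *linear* system in feedback with a gradient nonlinearity, they showed that the multiplier test becomes necessary when Kronecker powers of the system are admitted. We borrow the passage to powers from them.

Our separation argument follows the pattern of Megretski and Treil [13], and counterexamples made from cyclic shifts of one pattern appear in [14]. Khong and van der Schaft [15] proved converse passivity theorems for nonlinear systems against dynamic perturbations. Our finite-horizon argument plays the role of the hard factorization in [16].

In the present setting the mappings may be nonlinear and discontinuous, the spaces may be infinite-dimensional, and solutions need not be unique. The two equilibrium problems are independent and need not have potentials, and the threshold is identified exactly.

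## 2 Preliminaries

The numbers $\alpha,\gamma,r>0$ are fixed throughout. Every bifunction $F$ is defined on a nonempty closed convex set $C$ and satisfies:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le 0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1, 17]) *For every point $x$ of the space there is a unique $u\in C$ with $rF(u,w)+\langle w-u,u-x\rangle\ge0$ for all $w\in C$. Moreover, if $u\in C$ and $F(w,u)\le0$ for all $w\in C$, then $u\in\mathrm{EP}(F)$.*

**Lemma 2.2** (Opial [18]) *Let $\Omega$ be a nonempty subset of a Hilbert space. If $\|z_n-p\|$ converges for each $p\in\Omega$ and all weak cluster points of $\{z_n\}$ lie in $\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

**Definition 2.1** Let $P$ be a self-mapping of a Hilbert space. We call $I-P$ *demi-closed at zero* if $x_n\rightharpoonup x$ and $x_n-Px_n\to0$ imply $Px=x$. We call $P$ *demi-compact* if every bounded sequence with $x_n-Px_n\to0$ has a convergent subsequence. For $k<1$, possibly negative, $P$ is *$k$-demi-contractive* if it has a fixed point and
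$$\|Px-p\|^2\le\|x-p\|^2+k\|x-Px\|^2,\qquad \forall x,\ \forall p\in\mathrm{Fix}(P).$$

**Definition 2.2** A *system* is a quadruple $(P,Q,A,B)$ as in (1.2) such that $I-P$ and $I-Q$ are demi-closed at zero and
$$\Gamma=\{(x,y)\in\mathrm{Fix}(P)\times\mathrm{Fix}(Q):Ax=By\}\neq\emptyset .$$
We exclude the degenerate cases $(P,A)=(I,0)$ and $(Q,B)=(I,0)$, in which one variable just runs the proximal point method. The *product* of finitely many systems acts coordinatewise on the product spaces, and is again a system.

Write $H=H_1\times H_2$ and $z=(z^1,z^2)$. Put
$$Kz=Az^1-Bz^2,\qquad L=I-\gamma K^*K,\qquad T=(P_\alpha\times Q_\alpha)L,$$
$$\rho(s)=\|s-Ls\|^2+\|Ls-Ts\|^2 .$$
Then
$$\rho(s)=0\iff s\in\Gamma,\qquad \|s-Ts\|^2\le2\rho(s). \tag{2.1}$$
The solution set of (1.2) is $\Omega=\Gamma\cap(\mathrm{EP}(F_1)\times\mathrm{EP}(F_2))$.

**Definition 2.3** For $\varepsilon\ge0$, a point $s\in C_1\times C_2$ is an *$\varepsilon$-step* from $z\in H$ if
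$$rF_b(s^b,w)+\langle w-s^b,s^b-z^b\rangle\ge-\varepsilon,\qquad\forall w\in C_b,\ b=1,2. \tag{2.2}$$
A *$\delta$-orbit* is a sequence $\{(z_n,s_n)\}_{n\ge1}$, with $z_1\in H$ arbitrary, such that
$$s_n\text{ is a }\delta R_n\text{-step from }z_n,\qquad z_{n+1}=Ts_n,\qquad R_n:=\|z_n-s_n\|^2+\rho(s_n).$$

The $0$-orbits are the sequences (1.3), with $z_n=(x_n,y_n)$ and $s_n=(u_n,v_n)$.

**Definition 2.4** Let $\widehat{\mathbb Z}=(\mathbb Z\setminus\{0\})\cup\{\infty\}$ be the one-point compactification, and let $X=\{1,2\}\times\widehat{\mathbb Z}$. A *multiplier* is a probability measure $\mu=(\mu_{b,j})$ on $X$. It is *symmetric* if $\mu_{b,j}=\mu_{b,-j}$ for all finite $j$.

A multiplier defines an operator $M$ on $\ell^2(\mathbb Z;H)$ by
$$(Mw)^b_n=\sum_{j\in\widehat{\mathbb Z}}\mu_{b,j}\,(w^b_n-w^b_{n+j}),\qquad w_{n+\infty}:=0 .$$
Put $d_b=\mu_{b,\infty}$. Then $\|M\|\le2$ and $\langle w,Mw\rangle\ge\min\{d_1,d_2\}\|w\|^2$. Also
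$$\langle f,Mw\rangle=\sum_{(b,j)\in X}\mu_{b,j}\,c_{b,j}(f,w),\qquad c_{b,j}(f,w):=\sum_{n\in\mathbb Z}\langle f^b_n,w^b_n-w^b_{n+j}\rangle .$$

**Definition 2.5** A *pulse* of a system is a sequence $s=\{s_n\}_{n\in\mathbb Z}$ in $H$ that equals some $p\in\Gamma$ for all but finitely many $n$. For a pulse, put
$$f_n=Ts_{n-1}-s_n,\qquad R=\sum_n\big(\|f_n\|^2+\rho(s_n)\big).$$
A family $\mathcal S$ of systems satisfies *condition $(\mu,\delta)$* if every pulse of every member obeys
$$\langle f,M(s-p)\rangle+\delta R\le0 . \tag{2.3}$$
Finally, with $\sup\emptyset=-\infty$,
$$\delta^*(\mathcal S)=\sup\{\delta\in\mathbb R:\ \mathcal S\text{ satisfies }(\mu,\delta)\text{ for some symmetric }\mu\}.$$

Both $R$ and $c_{b,j}$ are additive over the factors of a product. Hence condition $(\mu,\delta)$ passes to finite products.

**Lemma 2.3** *Let $p\in\mathrm{EP}(F_1)\times\mathrm{EP}(F_2)$.*

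(i) *If $s$ is an $\varepsilon$-step from $z$, then $\|s^b-p^b\|^2\le\|z^b-p^b\|^2+2\varepsilon$ for $b=1,2$.*

(ii) *For $n\in\mathbb Z$ let $s_n$ be an $\varepsilon_n$-step from $z_n$, where $z-p$ and $s-p$ are square summable and $\sum\varepsilon_n<\infty$. Then, for every symmetric $\mu$,*
$$\langle z-s,M(s-p)\rangle\ge-\sum_n\varepsilon_n. \tag{2.4}$$

(iii) *If $F_b(x,y)=\phi_b(y)-\phi_b(x)$ for $b=1,2$, then (ii) holds for every multiplier.*

*Proof* By (2.2) and (A2),
$$\langle z^b-s^b,s^b-p^b\rangle\ge rF_b(p^b,s^b)-\varepsilon\ge-\varepsilon. \tag{2.5}$$
This gives (i). In the setting of (ii), write $c_{b,j}=c_{b,j}(z-s,s-p)$. Then (2.5) also gives $c_{b,\infty}\ge-\sum\varepsilon_n$.

For finite $j$, (2.2) yields
$$\langle z^b_n-s^b_n,s^b_n-s^b_{n+j}\rangle\ge-rF_b(s^b_n,s^b_{n+j})-\varepsilon_n. \tag{2.6}$$
Add the same inequality with $n$ and $n+j$ interchanged, use (A2), and sum over $n$. We obtain $c_{b,j}+c_{b,-j}\ge-2\sum\varepsilon_n$, which proves (ii).

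In case (iii), the numbers $\phi_b(s^b_n)-\phi_b(p^b)$ are nonnegative, and summable by (2.5). The terms in $F_b$ therefore cancel when (2.6) is summed over $n$, so $c_{b,j}\ge-\sum\varepsilon_n$ for each $j$. □

**Lemma 2.4** *Suppose that a system satisfies $(\mu,\delta')$ with $\delta'>0$. Then $d_1,d_2>0$, and*
$$\sum_{b=1}^2d_b\langle (s-Ts)^b,s^b-p^b\rangle\ge\delta'\rho(s),\qquad\forall s\in H,\ p\in\Gamma. \tag{2.7}$$
*In particular, $\|Ts-p\|\le(1+2/\delta')\|s-p\|$.*

*Proof* Let $\chi$ be the indicator of $\{1,\dots,N\}$ and consider the pulse $p+\chi_n(s-p)$. It has $R\ge N\rho(s)$ and
$$f_n=\chi_n(Ts-s)+(\chi_{n-1}-\chi_n)(Ts-p).$$
The second summand is supported at two indices, so its contribution to the inner product in (2.3) is bounded in $N$. The first contributes
$$\sum_b\Big(Nd_b+\sum_{j\ne\infty}\mu_{b,j}\min\{|j|,N\}\Big)\langle(Ts-s)^b,s^b-p^b\rangle .$$
Divide (2.3) by $N$ and let $N\to\infty$. Dominated convergence gives (2.7).

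Since $(P,A)\neq(I,0)$, some point $s=(x,p^2)$ lies outside $\Gamma$. For this point (2.7) forces $d_1>0$. Likewise $d_2>0$. The last assertion follows from (2.1), (2.7) and the Cauchy–Schwarz inequality. □

By a *matrix game* we mean a bifunction on a simplex that is skew-symmetric and affine in each variable. It satisfies (A1)–(A4).

**Lemma 2.5** *Let $\xi_0,\dots,\xi_N$ be affinely independent. Let vectors $g_i$ and numbers $\varepsilon_i\ge0$ satisfy $g_0=0$, $\varepsilon_0=0$ and*
$$\langle g_i-g_j,\xi_i-\xi_j\rangle\ge-\varepsilon_i-\varepsilon_j,\qquad 0\le i,j\le N.$$
*Then there is a matrix game $F$ on $C=\mathrm{conv}\{\xi_0,\dots,\xi_N\}$ with*
$$rF(\xi_i,w)-\langle g_i,w-\xi_i\rangle\ge-\varepsilon_i,\qquad\forall w\in C,\ 0\le i\le N.$$
*In particular, $\xi_0\in\mathrm{EP}(F)$.*

*Proof* Put $a_{ij}=\langle g_i,\xi_j-\xi_i\rangle-\varepsilon_i$, so that $a_{ij}+a_{ji}\le0$. Define $rF(\xi_i,\xi_j)=\frac12(a_{ij}-a_{ji})\ge a_{ij}$ and extend by barycentric coordinates. The required inequality is affine in $w$ and holds at the vertices. □

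## 3 Convergence results

**Theorem 3.1** *Let $\mathcal S$ be a nonempty family of systems, and let $\delta\ge0$.*

(I) *Suppose that $\delta<\delta^*(\mathcal S)$. Take any finite product of members of $\mathcal S$, repetitions allowed, and any $F_1,F_2$ satisfying (A1)–(A4) with $\Omega\ne\emptyset$. Then every $\delta$-orbit has $\sum R_n<\infty$, and $\{z_n\}$ and $\{s_n\}$ converge weakly to the same point of $\Omega$.*

(II) *If, in (I), the mappings $P$ and $Q$ are demi-compact, then the convergence is strong.*

(III) *Suppose that $\mathcal S$ satisfies $(\mu,\delta)$ for no symmetric $\mu$, as is the case when $\delta>\delta^*(\mathcal S)$. Then there are a finite product of members of $\mathcal S$, two matrix games $F_1,F_2$ with $\Omega\ne\emptyset$, and a periodic $\delta$-orbit for which $\{s_n\}$ is nonconstant and $R_n$ is a positive constant.*

*Proof* To prove (I), choose $\delta'>\delta$ and a symmetric $\mu$ such that the product satisfies $(\mu,\delta')$. Symmetry will be used only through (2.4).

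*Step 1: a weighted distance.* By Lemma 2.4,
$$\|z\|_d^2=d_1\|z^1\|^2+d_2\|z^2\|^2$$
defines an equivalent Hilbert norm. Let $p\in\Omega$. Lemma 2.3(i), (2.7), (2.1) and $d_1+d_2\le1$ give
$$\|s_n-p\|_d^2\le\|z_n-p\|_d^2+2\delta R_n,\qquad \|z_{n+1}-p\|_d^2\le\|s_n-p\|_d^2+2R_n. \tag{3.1}$$
Fix one $p\in\Omega$ and translate it to $0$. Put $\Sigma_N=\sum_{n=1}^NR_n$ and $m_N=\max_{1\le n\le N}\|s_n\|$. By (3.1) there is a constant $c$, independent of $N$, with
$$m_N^2\le c\,(\|z_1\|^2+\Sigma_N). \tag{3.2}$$

*Step 2: extension of a finite part of the orbit.* Put $z_n=s_n=0$ for $n\le0$; these are $0$-steps. Put $f_n=z_n-s_n$ and fix $N\ge1$.

The bilinear form $[v,w]=\langle v,Mw\rangle$ is bounded and coercive on $\ell^2(\mathbb Z;H)$. Let $\mathcal V$ be the subspace of sequences that vanish for $n\le N$. By the Lax–Milgram theorem on $\mathcal V$, there are $\hat s,\hat f\in\ell^2(\mathbb Z;H)$, agreeing with $s,f$ for $n\le N$, such that
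$$[v,\hat s]=0=[\hat f,v],\qquad\forall v\in\mathcal V. \tag{3.3}$$

Thus $(M\hat s)_n=0$ for $n>N$. As $d_b>0$, this expresses $\hat s^b_n$, for $n>N$, as a combination of the other terms with nonnegative coefficients whose sum is a constant less than one. Hence $\sup_n\|\hat s^b_n\|\le m_N$, and so
$$\|(M\hat s)_1\|\le2m_N. \tag{3.4}$$
We now estimate $[\hat f,\hat s]$ from both sides.

*Step 3: the upper estimate.* Let $g_n=T\hat s_{n-1}-\hat s_n$. This sequence is square summable by Lemma 2.4. We have $g_1=f_1-z_1$, and $g_n=f_n$ for all other $n\le N$.

Apply (2.3), with $\delta'$, to the pulse obtained by setting $\hat s_n$ to zero for $n>N'$, where $N'>N$. Its $R$ is at least $\Sigma_N-R_1$. As $N'\to\infty$, these pulses converge to $\hat s$ in $\ell^2$. By the growth bound in Lemma 2.4, their associated sequences converge to $g$. Therefore
$$[g,\hat s]\le-\delta'(\Sigma_N-R_1).$$
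Since $M\hat s$ vanishes for $n>N$, we have $[\hat f,\hat s]=[g,\hat s]+\langle z_1,(M\hat s)_1\rangle$. By (3.4),
$$[\hat f,\hat s]\le-\delta'(\Sigma_N-R_1)+2\|z_1\|m_N. \tag{3.5}$$

*Step 4: the lower estimate.* Put $\hat z=\hat f+\hat s$, which agrees with $z$ for $n\le N$. Let $s'_n=s_n$ for $n\le N$. For $n>N$, let $s'_n$ be the $0$-step from $\hat z_n$ provided by Lemma 2.1.

By Lemma 2.3(i), $s'$ is square summable, so $v=s'-\hat s\in\mathcal V$. Now (2.4) and (3.3) give
$$-\delta\Sigma_N\le[\hat z-s',s']=[\hat f-v,\hat s+v]=[\hat f,\hat s]-[v,v]\le[\hat f,\hat s]. \tag{3.6}$$

*Step 5: convergence.* Combining (3.2), (3.5) and (3.6), we find
$$(\delta'-\delta)\Sigma_N\le\delta'R_1+2\|z_1\|\sqrt{c\,(\|z_1\|^2+\Sigma_N)} .$$
Hence $\sum R_n<\infty$. Return to the original coordinates. By (3.1), $\|z_n-p\|_d$ converges for every $p\in\Omega$.

With $t_n=Ls_n$, the relation $R_n\to0$ gives
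$$z_n-s_n\to0,\qquad s_n-t_n=\gamma K^*Ks_n\to0,\qquad t_n-(P\times Q)t_n\to0.$$
Let $\bar z$ be a weak cluster point of $\{z_n\}$. Along the same subsequence, $s_n$ and $t_n$ tend weakly to $\bar z$. Hence $\bar z\in C_1\times C_2$ and $K\bar z=0$, and demi-closedness gives $\bar z\in\Gamma$.

For $w\in C_b$, (2.2) and (A2) give
$$rF_b(w,s_n^b)\le\langle w-s^b_n,s^b_n-z^b_n\rangle+\delta R_n\to0 .$$
By (A4), $F_b(w,\bar z^b)\le0$. Lemma 2.1 now shows that $\bar z\in\Omega$. Lemma 2.2, applied in the norm $\|\cdot\|_d$, completes the proof of (I).

For (II), demi-compactness provides a strongly convergent subsequence of $\{t_n\}$, and its limit must be the weak limit $\bar z$. The convergent sequence $\|z_n-\bar z\|_d$ then has a subsequence tending to zero. Hence $z_n\to\bar z$ and $s_n\to\bar z$.

We now prove (III).

*Step 6: separation.* To a pulse associate the function
$$h(b,j)=\tfrac12(c_{b,j}+c_{b,-j})+\delta R,\qquad(b,j)\in X,$$
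where $c_{b,j}=c_{b,j}(f,s-p)$ and $-\infty$ is read as $\infty$. Since $c_{b,j}=c_{b,\infty}$ for large $|j|$, this function is continuous on the compact space $X$.

Consider the convex cone generated by these functions, for all pulses of all members of $\mathcal S$. Suppose that it misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\mu$ on $X$ then has $\int h\,d\mu\le0$ for every such $h$. The symmetrization of $\mu$ satisfies (2.3), contrary to the hypothesis. So some finite positive combination of these functions is strictly positive on $X$.

Add to it, with a small positive coefficient, the function of one *marker* pulse. By this we mean a pulse that differs from its base point at exactly one index, and there in both components. Strict positivity persists. It also persists under a small change that makes the coefficients rational.

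Clear denominators and take each pulse with the resulting multiplicity. We obtain a single pulse $s$ of a product system, with base point $p$ and with the marker among its coordinates, such that
$$c_{b,j}+c_{b,-j}\ge-2\delta R,\qquad c_{b,\infty}\ge-\delta R. \tag{3.7}$$
Here $R>0$, because $R=0$ would give $s_n=Ts_{n-1}=s_{n-1}$ for all $n$.

*Step 7: a periodic orbit.* Shift the index so that $s_n=p$ outside $\{1,\dots,\ell\}$. Then $f_n=0$ outside $\{1,\dots,\ell+1\}$. Put $N=2\ell+2$ and repeat $s_1,\dots,s_N$ and $f_1,\dots,f_N$ periodically. The relation $f_n=Ts_{n-1}-s_n$ is preserved.

In the $N$th power of the system, put
$$S_n=(s_{n+1},\dots,s_{n+N}),\qquad \Phi_n=(f_{n+1},\dots,f_{n+N}),\qquad Z_n=S_n+\Phi_n,$$
and $\mathbf p=(p,\dots,p)$. Then
$$Z_{n+1}=TS_n,\qquad \|Z_n-S_n\|^2+\rho(S_n)=R.$$
In the original pulse, an index in the support of $f$ and an index in the support of $s-p$ differ by at most $\ell<N/2$. Periodization therefore creates no additional terms, and for $0<|j|\le N/2$,
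$$\langle\Phi^b_n,S^b_n-S^b_{n+j}\rangle=c_{b,j},\qquad\langle\Phi^b_n,S^b_n-\mathbf p^b\rangle=c_{b,\infty}. \tag{3.8}$$

The marker occupies a different coordinate in each of $S_1,\dots,S_N$. Hence $\mathbf p^b,S^b_1,\dots,S^b_N$ are affinely independent for $b=1,2$. By (3.7) and (3.8), Lemma 2.5 applies to these points with $g_n=\Phi^b_n$ and $\varepsilon_n=\delta R$ for $1\le n\le N$. It yields matrix games $F_1,F_2$ such that $\mathbf p\in\Omega$ and each $S_n$ is a $\delta R$-step from $Z_n$. Thus $\{(Z_n,S_n)\}$ is the required orbit. □

**Corollary 3.1** *For a nonempty class $\mathcal S$ of systems closed under finite products, the following are equivalent.*

(a) *There is $\delta>0$ such that, for all members of $\mathcal S$ and all $F_1,F_2$ with $\Omega\neq\emptyset$, both sequences of every $\delta$-orbit converge weakly to a point of $\Omega$.*

(b) *$\mathcal S$ satisfies $(\mu,\delta')$ for some symmetric $\mu$ and some $\delta'>0$.*

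*If (a) is assumed only for the exact scheme (1.3), then $\mathcal S$ still satisfies $(\mu,0)$ for some symmetric $\mu$.*

*Proof* Apply parts (I) and (III) of Theorem 3.1. □

The simplest multiplier recovers the constant-parameter case of [5], with the corrected range of $\alpha$ and with errors allowed. Note that $\|K\|^2\le\|A\|^2+\|B\|^2$.

**Corollary 3.2** *Let $0<\alpha<1-k$ and $0<\beta<2$. Let $\mathcal S$ consist of the systems with $k$-demi-contractive $P,Q$ and $\gamma\|K\|^2\le\beta$. Then*
$$\delta^*(\mathcal S)\ge\frac{\kappa}{4},\qquad \kappa=\min\Big\{1,\ \frac2\beta-1,\ \frac{1-k-\alpha}{\alpha}\Big\}.$$

*Proof* For $p\in\Gamma$, expanding the squares gives
$$\|Ls-p\|^2\le\|s-p\|^2-\Big(\frac2\beta-1\Big)\|s-Ls\|^2,$$
$$\|Ts-p\|^2\le\|Ls-p\|^2-\frac{1-k-\alpha}{\alpha}\|Ls-Ts\|^2.$$
Hence, for a pulse,
$$2\sum_n\langle f_n,s_n-p\rangle=\sum_n\big(\|Ts_n-p\|^2-\|s_n-p\|^2-\|f_n\|^2\big)\le-\kappa R. \tag{3.9}$$
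Take $\mu_{1,\infty}=\mu_{2,\infty}=\frac12$. □

**Remark 3.1** Both behaviors occur at $\delta=\delta^*=0$. Take $H_1=H_2=\mathbb R$, $A=B=0$, $\alpha=1$ and $P=Q$, with either $Px=-x$ or $Px=-x/(1+x^2)$.

In both cases the identity in (3.9) gives $\delta^*\ge0$. Long alternating pulses of small amplitude have $R\ge\|s\|^2$ and $\|f\|/\|s\|$ arbitrarily small, so $\delta^*=0$.

For the first mapping, (1.3) oscillates when $F_b=0$ on $\mathbb R$. For the second, every exact orbit of a consistent problem on a finite power tends to zero, because $P$ is continuous and $|Px|<|x|$ for $x\ne0$.

## 4 Applications

### 4.1 Application to split equality convex minimization

Let $F_b(x,y)=\phi_b(y)-\phi_b(x)$, with $\phi_b:C_b\to\mathbb R$ convex and lower semicontinuous. Define $\delta^\circ(\mathcal S)\ge\delta^*(\mathcal S)$ as in Definition 2.5, but with all multipliers admitted.

**Theorem 4.1** *Let $\mathcal S$ be a nonempty family of systems, and let $\delta\ge0$. If $\delta<\delta^\circ(\mathcal S)$, then the conclusions (I) and (II) of Theorem 3.1 hold for all such minimization problems with $\Omega\ne\emptyset$. If $\delta>\delta^\circ(\mathcal S)$, then the conclusion of (III) holds with $F_1=F_2=0$ on two simplices.*

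*Proof* For the first assertion, use Lemma 2.3(iii) in Step 4. No other step used symmetry.

For the second, run Step 6 with $h(b,j)=c_{b,j}+\delta R$, without symmetrizing. This gives $c_{b,j}\ge-\delta R$ on $X$. Let $C_b=\mathrm{conv}\{\mathbf p^b,S_1^b,\dots,S^b_N\}$ as in Step 7. By (3.8), inequality (2.2) with $F_b=0$ and $\varepsilon=\delta R$ holds at every vertex of $C_b$, hence on $C_b$. □

Thus convex minimization and convex feasibility have the same threshold.

### 4.2 Application to linear mappings

Let $P,Q$ be bounded and linear, and extend all operators to the complexification $H_{\mathbb C}$. For a symmetric $\mu$, let $M(\omega)$ multiply the $b$th component by
$$d_b+\sum_{j\neq\infty}\mu_{b,j}(1-\cos j\omega)\in[0,2].$$
Write $w(T)=\sup\{|\langle Tv,v\rangle|:v\in H_{\mathbb C},\ \|v\|=1\}$ for the numerical radius.

**Theorem 4.2** *For symmetric $\mu$, a linear system satisfies $(\mu,\delta)$ if and only if, for all $\omega\in\mathbb R$ and $v\in H_{\mathbb C}$,*
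$$\operatorname{Re}\big\langle(I-e^{-i\omega}T)v,\,M(\omega)v\big\rangle\ge\delta\big(\|(I-e^{-i\omega}T)v\|^2+\rho(v)\big). \tag{4.1}$$
*In particular, $w(T)<1$ implies $\delta^*>0$. If $A=B=0$ and $I-P$, $I-Q$ are bounded below, then $\delta^*>0$ if and only if $w(P_\alpha)<1$ and $w(Q_\alpha)<1$.*

*Proof* By linearity we may take $p=0$. Then (4.1) implies (2.3) by Plancherel's theorem. Conversely, apply (2.3) to the real and imaginary parts of $e^{in\omega}v$, restricted to $1\le n\le N$. Add the two inequalities, divide by $N$ and let $N\to\infty$.

If $w(T)<1$, take $M(\omega)=\frac12I$. The left side of (4.1) is at least $\frac12(1-w(T))\|v\|^2$, while the bracket on the right is $O(\|v\|^2)$. So (4.1) holds for some $\delta>0$.

When $A=B=0$, we have $w(T)=\max\{w(P_\alpha),w(Q_\alpha)\}$. If (4.1) holds with $\delta>0$, take $v=(x,0)$. Then $\rho(v)\ge c\|x\|^2$ for some $c>0$, and so
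$$\operatorname{Re}\langle(I-e^{-i\omega}P_\alpha)x,x\rangle\ge\tfrac12\delta c\|x\|^2$$
for every $\omega$. Hence $w(P_\alpha)<1$, and similarly $w(Q_\alpha)<1$. □

For instance, $P_\alpha=\begin{pmatrix}0&\tau\\0&0\end{pmatrix}$ has norm $\tau$ and numerical radius $\tau/2$. Relaxed mappings of any norm below $2$ can therefore occur.

### 4.3 Application to the choice of a class of mappings

For $\tau\ge0$, define the Lipschitz mapping
$$G_\tau(\xi,\eta)=\Big(\frac\xi2+\tau|\eta|,\ -\frac\eta2\Big)$$
on $\mathbb R^2$. Its only fixed point is $0$. It is quasi-nonexpansive exactly when $\tau\le3/4$. Let $\sigma_\tau$ be the system $(G_\tau,G_\tau,0,0)$, and take $\alpha=1$.

**Proposition 4.1**

(i) *If $\tau<\sqrt3$, then $\delta^*(\{\sigma_\tau\})>0$. This remains true for $(G_\tau,G_\tau,A,B)$ when $|\alpha-1|$ and $\gamma\|K\|^2$ are sufficiently small.*

(ii) *If $\tau\ge\sqrt3$, then for suitable $F_1,F_2$ with $\Omega\neq\emptyset$, the exact scheme for $\sigma_\tau$ has a constant orbit outside $\Omega$.*

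(iii) *If $\tau>1$, then the scheme for $\sigma_\tau$ has a nonconstant periodic orbit when its resolvents are replaced by suitable firmly quasi-nonexpansive mappings fixing $0$.*

*Proof* (i) Let $(Ew)_n=w_{n-1}$ and $\Lambda=I-\frac14(E+E^{-1})\ge\frac12I$. The multiplier $\mu_{b,\infty}=\frac14$, $\mu_{b,\pm1}=\frac18$ has $M=\frac12\Lambda$. For one component $(\xi_n,\eta_n)$ of a pulse,
$$\langle f,\Lambda s\rangle=-\big\langle(I-\tfrac12E)\xi,\Lambda\xi\big\rangle+\tau\big\langle E|\eta|,\Lambda\xi\big\rangle-\big\langle(I+\tfrac12E)\eta,\Lambda\eta\big\rangle .$$
The first inner product equals $\|\Lambda\xi\|^2$. The last quadratic form has symbol $1-\frac14\cos^2\omega\ge\frac34$. Hence
$$\langle f,\Lambda s\rangle\le-\|\Lambda\xi\|^2+\tau\|\eta\|\,\|\Lambda\xi\|-\tfrac34\|\eta\|^2 .$$
For $\tau^2<3$ this is at most $-c\|s\|^2$ with $c>0$. Since $R=O(\|s\|^2)$, (2.3) holds with some $\delta>0$.

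The stated perturbations change $Ts$ by at most an arbitrarily small multiple of $\|s\|$, and leave $\Gamma=\{0\}$. So the estimate persists.

(ii) For $s=(\tau,1)$ we have $\langle G_\tau s-s,s\rangle=\frac12(\tau^2-3)\ge0$. In each component, apply Lemma 2.5 with $\xi_0=0$, $\xi_1=s$, $g_1=G_\tau s-s$ and $\varepsilon_1=0$.

(iii) For $s_n=(\tau,(-1)^n)$ and $f_n=G_\tau s_{n-1}-s_n$, we have
$$\langle f_n,s_n\rangle=\tfrac12(\tau^2-1),\qquad\langle f_n-f_{n+1},s_n-s_{n+1}\rangle=-2. \tag{4.2}$$
Let $J$ send the two points $G_\tau s_{n-1}$ to $s_n$, and all other points to $0$. Then $\mathrm{Fix}(J)=\{0\}$ and $\langle z-Jz,Jz\rangle\ge0$ for all $z$. So $J$ is firmly quasi-nonexpansive, and $s_n=JG_\tau s_{n-1}$. □

Thus, for $1<\tau<\sqrt3$, convergence depends on the monotonicity inequality between different iterates. Comparing each iterate only with a solution cannot establish it.

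**Proposition 4.2** *For all $\alpha,\gamma,r>0$ there are two systems, each with $\delta^*>0$, such that the exact scheme has a nonconstant periodic orbit for a consistent problem on a product of copies of them. Consequently, there is no largest product-closed class on which (1.3) converges, with or without error tolerance.*

*Proof* Replacing $P$ by $I+\alpha^{-1}(P-I)$, and likewise $Q$, reduces the claim to $\alpha=1$.

The first system is $\sigma_{3/2}$. The second is $(W,W,0,0)$, where $W:\mathbb R^2\to\mathbb R^2$ is given by $W(4,\pm1)=(\frac72,\mp2)$ and $W=0$ elsewhere. The mapping $W$ is $(-\frac1{13})$-demi-contractive and $I-W$ is demi-closed at zero. By Proposition 4.1 and Corollary 3.2, both systems have $\delta^*>0$.

For $s'_n=(4,(-1)^n)$ and $f'_n=Ws'_{n-1}-s'_n=(-\frac12,(-1)^n)$, we have
$$\langle f'_n,s'_n\rangle=-1,\qquad\langle f'_n-f'_{n+1},s'_n-s'_{n+1}\rangle=4 .$$
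Take $s_n,f_n$ from (4.2) with $\tau=\frac32$. For $G_{3/2}\times G_{3/2}\times W$, put $S_n=(s_n,s_n,s'_n)$ and $\Phi_n=(f_n,f_n,f'_n)$. Then
$$\langle\Phi_n,S_n\rangle=\tfrac14,\qquad\langle\Phi_1-\Phi_2,S_1-S_2\rangle=0 .$$
The points $0,S_1,S_2$ are affinely independent. Lemma 2.5, with zero errors and used in both components, gives a consistent problem with an exact orbit of period two.

The powers of each system form a convergent product-closed class. A largest such class would contain both systems, and hence this product. □
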